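# Intermittent Golden Ratio Steps Give the Subgradient Extragradient Method the Optimal Best-Iterate Rate for Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** acceleration | equilibrium problem | golden ratio technique | Lookahead | self-adaptive alternation | subgradient extragradient method

## ABSTRACT

Rehman, Pholasa and Pakkaranang recently proposed alternating golden ratio steps with direct steps in the subgradient extragradient method. We determine how much the choice of the alternation pattern can achieve when the stored golden ratio point is kept during the direct steps. The averaging parameter and the step size remain constant. For solvable monotone equilibrium problems of Lipschitz type in a real Hilbert space, with a step size in the classical range, we construct a self-adaptive pattern whose smallest residual among the first $N$ iterations is $O(1/N)$. A random pattern drawn in advance, independently of the problem, satisfies the same bound in root mean square. This order is optimal. Patterns with bounded gaps cannot beat $N^{-1/2}$, and equally spaced golden ratio steps cannot beat $N^{-3/4}$. If the basic step is firmly nonexpansive, a deterministic pattern depending only on $N$ gives a final residual $O(N^{-1}\log^{15}N)$. The constants in our upper bounds are independent of the dimension but very large.

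**MSC2020 Classification:** 65K15, 47H05, 47J25, 90C33, 90C60

## 1 | Introduction

Equilibrium problems give a common form to convex minimization, variational inequalities, saddle point problems and Nash games [1]. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal of $C$. One seeks $x^*\in C$ with

$$\mathcal F(x^*,y)\ge0\qquad\forall\,y\in C.\tag{EP}$$

We write $S$ for the solution set. The choice $\mathcal F(x,y)=\langle\mathcal Ax,y-x\rangle$ gives the variational inequality for an operator $\mathcal A$.

The standard explicit method for (EP) is Korpelevich's extragradient method [2], carried over to bifunctions in [3, 4]. Its analysis rests on Mastroeni's Lipschitz-type condition [5],

$$\mathcal F(x,z)\le\mathcal F(x,y)+\mathcal F(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{1}$$

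The subgradient extragradient variant [6] solves the second subproblem over a half-space. With a constant step size, the worst-case residual of these methods after $N$ iterations has order $N^{-1/2}$ [7], while the optimal order for first-order methods is $N^{-1}$ [8]. Two ways of closing this gap have been studied:

i. *Anchoring and momentum.* Halpern's iteration [9, 10] and its extragradient versions [8, 11] reach the order $N^{-1}$ through weights that change at every iteration. Restarts add fast linear convergence under an error bound [12].

ii. *Step-size schedules.* Following results for gradient descent [13], Wu, Zheng, Cai and Luo [14] obtained the order $N^{-1+\epsilon}$ from the two extragradient step sizes alone. Their theorem concerns unconstrained biaffine problems.

The golden ratio technique of Malitsky [15] works with a *fixed* weight: it combines the current iterate and a stored point with coefficients $(\varphi-1)/\varphi$ and $1/\varphi$. Soe, Tam and Vetrivel [16] found the exact range of $\varphi$ for Malitsky's method, and [17] switches $\varphi$ adaptively. Rehman, Pholasa and Pakkaranang [18] inserted this averaging into the subgradient extragradient method. Their second algorithm applies it only at odd iterations and performs best in their experiments. This suggests a question:

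*Can the timing of the golden ratio steps, by itself, improve the order of convergence?*

In [18] a direct step overwrites the stored point. Every iteration is then an under-relaxed extragradient step, and the order stays $N^{-1/2}$ (Section 4). We make one change: direct steps leave the stored point alone. With equally spaced golden ratio steps this is the Lookahead scheme [19], which was applied to games in [20] and studied as a Krasnosel'skiĭ–Mann iteration in [21]. We know of no residual bound of better order than $N^{-1/2}$ for that scheme on general nonlinear monotone problems.

We prove the following for every $\varphi>1$, under Assumption 3.1 and with a constant step size $\lambda<1/(2\max\{c_1,c_2\})$.

- Every pattern gives weak convergence (Theorem 3.8).
- A self-adaptive pattern makes the smallest of the first $N$ residuals $O(1/N)$ (Theorem 3.9). Under an error bound with known constant $\kappa\ge1$, a variant needs $O(\kappa\log(1/\epsilon))$ iterations (Corollary 3.10).
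- A random pattern whose law is independent of the problem gives the same $O(1/N)$ bound in root mean square (Theorem 3.11).
- The rate results also hold when the basic step is any firmly nonexpansive map with a fixed point. In that case a deterministic pattern fixed in advance loses only a power of $\log N$ (Theorem 3.13).
- No pattern beats $N^{-1}$. Gaps of at most $M$ cannot beat $(MN)^{-1/2}$, and equal gaps cannot beat $N^{-3/4}$ (Example 4.1).

We assume monotonicity, whereas [18] assumes pseudomonotonicity. The results concern the order of convergence, and we make no claim about practical speed.

The difficulty is nonlinear. Averaging two distant points with small residuals can produce a point with a much larger residual. This damage must be repaired with shorter gaps, which cause damage of their own. We show that the losses over all scales have a finite product, by comparing the iterates with a moving proximal trajectory and applying Hardy's inequality. Comparisons of this kind are classical in nonlinear semigroup theory [22]. We also borrow the transportation formula [23] and the idea of ergodic residual certificates [24].

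Section 2 collects the tools, Section 3 contains the algorithms and their analysis, and Section 4 gives the lower bounds.

## 2 | Preliminaries

We write $t_+=\max\{t,0\}$ and use the identity

$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{2}$$

In this section $f:C\times C\to\mathbb R$ vanishes on the diagonal, is convex and lower semicontinuous in its second argument, and satisfies, for $x,y,z\in C$,

$$f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y).$$

These two properties are *monotonicity* and *upper hemicontinuity*. The solution set $S$ of its equilibrium problem is assumed nonempty.

**Lemma 2.1** ([1, 25]). *For $t>0$ and $x\in\mathcal H$ there is a unique $J_tx\in C$ such that*

$$tf(J_tx,y)\ge\langle x-J_tx,\,y-J_tx\rangle\qquad\forall\,y\in C.$$

*The map $J_t$ is firmly nonexpansive, and its fixed point set is the closed convex set $S$.*

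The resolvent $J_t$ is used only in the proofs. Firm nonexpansiveness gives

$$\rho_t(x):=\|x-J_tx\|/t\le\operatorname{dist}(x,S)/t.\tag{3}$$

**Definition 2.2.** We call $(u,a)\in C\times\mathcal H$ a *pair* if $f(u,y)\ge\langle a,y-u\rangle$ for all $y\in C$.

Thus $(J_tx,(x-J_tx)/t)$ is a pair, and so is $(x^*,0)$ for $x^*\in S$. By monotonicity, pairs $(u,a)$ and $(u',a')$ satisfy

$$f(y,u)\le\langle a,u-y\rangle\quad\forall\,y\in C,\qquad\langle a-a',u-u'\rangle\ge0.\tag{4}$$

**Lemma 2.3** (compare [26]). *Let $(u_0,a_0)$ be a pair, $u_{h+1}=J_tu_h$ and $a_{h+1}=(u_h-u_{h+1})/t$. Then*

$$\|a_h-a_{h+1}\|^2+\tfrac2t\langle a_h-a_{h+1},u_h-u_{h+1}\rangle=\|a_h\|^2-\|a_{h+1}\|^2,$$

*and both terms on the left are nonnegative.*

*Proof.* Substitute $u_h-u_{h+1}=ta_{h+1}$ and use (4). □

**Lemma 2.4.** *For nonnegative numbers,*

$$\sqrt{(x+p)^2+\eta}\le\sqrt{x^2+\eta}+p.\tag{5}$$

*Hence nonnegative sequences with $x_{l+1}\le\sqrt{x_l^2+\eta_l}+p_l$ satisfy $x_n\le(x_0^2+\sum_{l<n}\eta_l)^{1/2}+\sum_{l<n}p_l$.*

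*Proof.* Use the triangle inequality in $\mathbb R^2$, followed by induction. □

**Lemma 2.5.** *Let $\Delta_h\ge0$ and $\Sigma_n=\sum_{0\le h<n}\Delta_h$. For every integer $P\ge1$,*

$$\sum_{q\ge0}\frac{\Sigma_{2^qP}^2}{2^qP}\le8\sum_{h\ge0}\Delta_h^2.$$

*Proof.* Hardy's inequality [27] states that $\sum_{n\ge1}(\Sigma_n/n)^2\le4\sum_h\Delta_h^2$. Since $\Sigma_n$ is nondecreasing, the terms with $m\le n<2m$ contribute at least $\Sigma_m^2/(2m)$. □

**Lemma 2.6** ([28]). *If $\lim_k\|w_k-x^*\|$ exists for every $x^*\in S$ and all weak cluster points of $\{w_k\}$ lie in $S$, then $\{w_k\}$ converges weakly to a point of $S$.*

## 3 | Main Results

**Assumption 3.1.** The bifunction has the following properties.

F1. $\mathcal F(x,x)=0$ for $x\in C$.

F2. $S\ne\emptyset$.

F3. $\mathcal F$ is monotone on $C$.

F4. Condition (1) holds on $\mathcal H$ with constants $c_1,c_2>0$.

F5. $\mathcal F(x,\cdot)$ is convex and continuous on $\mathcal H$ for every $x\in\mathcal H$.

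F6. $\mathcal F$ is upper hemicontinuous on $C$.

Fix $\varphi>1$ and $0<\lambda<1/(2\max\{c_1,c_2\})$, and put

$$f=\lambda\mathcal F,\qquad\theta=\frac{\varphi-1}{\varphi},\qquad\nu=1-2\lambda\max\{c_1,c_2\},\qquad K=\frac{23}{\sqrt{\theta^3(1-\theta)\nu}}.$$

The subgradient extragradient step at $w\in\mathcal H$ is

$$Y(w)=\arg\min_{y\in C}\{f(w,y)+\tfrac12\|y-w\|^2\},\qquad Tw=\arg\min_{z\in H(w)}\{f(Y(w),z)+\tfrac12\|z-w\|^2\}.$$

Here $H(w)=\{z:\langle w-\omega-Y(w),z-Y(w)\rangle\le0\}$, where $\omega$ is a subgradient of $f(w,\cdot)$ at $Y(w)$ for which $w-\omega-Y(w)$ is normal to $C$ at $Y(w)$. Thus $C\subseteq H(w)$. We fix one such $\omega$ for each $w$. The *residual* $r(w)=\|w-Y(w)\|$ is the usual stopping quantity. For a variational inequality it equals $\|w-P_C(w-\lambda\mathcal Aw)\|$.

All our algorithms start from $w_0\in\mathcal H$ with stored point $\bar w=w_0$ and iterate

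$$w_{k+1}=\begin{cases}Tw_k&\text{(direct step)},\\[2pt]\dfrac{\varphi-1}{\varphi}\,Tw_k+\dfrac1\varphi\,\bar w,\ \text{ then }\bar w\leftarrow w_{k+1}&\text{(golden ratio step)}.\end{cases}\tag{6}$$

They differ only in the *pattern* of the two kinds of step. A *run of length $m$ from $W$* consists of $m-1$ direct steps and one golden ratio step. It moves the stored point from $W$ to $(1-\theta)W+\theta T^mW$. We write $d_m(W)=\|T^mW-W\|$.

Let $b_0=b_1=1$ and $b_{j+1}=b_j+b_{j-1}$ be the Fibonacci numbers. For $i\ge1$, let $j_i$ be the least $j\ge1$ with $b_{j+4}\ge i$. A *cycle of order $i$* uses the lengths

$$M_0=4^i,\qquad M_j=\max\{2^i,\ 4^i2^{-b_{j+4}}\}\quad(1\le j\le j_i).$$

Then $j_i\le i$, $M_{j_i}=2^i$, and $M_j$ divides $M_{j-1}$. Since $2b_{j+3}-b_{j+4}=b_{j+1}$,

$$M_0^2/M_1\le2^8\,4^i,\qquad M_{j-1}^2/M_j\le2^{-b_{j+1}}4^i\quad(2\le j\le j_i).\tag{7}$$

**ALGORITHM 1 | Self-adaptive alternation.**

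For $i=1,2,\dots$, perform the following cycle of order $i$.

- *Stage 0.* Make one run of length $M_0$ from the current point $W$. Set $v_0=M_0^{-1}\max_{m\le M_0}d_m(W)$.
- *Stage $j=1,\dots,j_i$.* Set $v_j=(1+j^{-2})v_{j-1}$ and make successive runs. A run from $W$ is closed at the first $m$ for which $d_m(W)>M_jv_j$ or $m=M_j$. It is *quiet* if $d_m(W)\le M_jv_j$ for all $m\le M_j$. End the stage after its first quiet run, or after $4^i$ runs if none is quiet.

**Remark 3.2.** The rule costs one norm per iteration. It does not involve $\varphi$, $\lambda$, $c_1$, $c_2$ or the distance to $S$. The run of stage 0 is quiet by the definition of $v_0$.

We begin with the standard descent estimate (compare [18, Lemma 3.4]), stated for an arbitrary point of $C$.

**Lemma 3.3.** *For $w\in\mathcal H$, $y=Y(w)$ and $p\in C$,*

$$\|Tw-p\|^2\le\|w-p\|^2-\nu\big(\|w-y\|^2+\|Tw-y\|^2\big)+2f(y,p).\tag{8}$$

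*Proof.* Put $z=Tw$. Optimality of $z$ on $H(w)\supseteq C$ gives $f(y,p)-f(y,z)\ge\langle w-z,p-z\rangle$. Since $z\in H(w)$,

$$\langle w-y,z-y\rangle\le\langle\omega,z-y\rangle\le f(w,z)-f(w,y).$$

Together with (1), these inequalities yield

$$f(y,p)\ge\langle w-z,p-z\rangle+\langle w-y,z-y\rangle-\lambda c_1\|w-y\|^2-\lambda c_2\|z-y\|^2.$$

Writing both inner products in terms of squared norms gives (8). □

**Lemma 3.4.** *Let $(u,a)$ and $(u',a')$ be pairs, and let $(p,g)=(1-\tau)(u,a)+\tau(u',a')$ with $\tau\in[0,1]$. For every $w\in\mathcal H$,*

$$\|Tw-p\|^2\le\|w-p\|^2-2\langle g,w-p\rangle+\tfrac2\nu\|g\|^2+\tfrac12\langle a-a',u-u'\rangle-\tfrac\nu2r(w)^2.\tag{9}$$

*The sum of the first two terms on the right is at most $\|w-p-g\|^2$.*

*Proof.* Let $y=Y(w)$. Convexity of $f(y,\cdot)$ and (4) give

$$f(y,p)\le(1-\tau)\langle a,u-y\rangle+\tau\langle a',u'-y\rangle=\langle g,p-y\rangle+\tau(1-\tau)\langle a-a',u-u'\rangle.$$

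Insert this in (8) and use $2\langle g,w-y\rangle\le\frac\nu2r(w)^2+\frac2\nu\|g\|^2$. □

Taking both pairs equal to $(x^*,0)$ shows that $T$ does not increase the distance to any $x^*\in S$. Hence all iterates that follow the start $W$ of a run stay within distance $\|W-x^*\|$ of $x^*$.

The next lemma passes between displacements, pairs and residuals.

**Lemma 3.5.** *Let $W\in\mathcal H$.*

a. *If $M\ge2/\nu$ is an integer and $\Lambda\ge M$, then*

$$\rho_\Lambda(W)\le\Big(1+\frac{3M}\Lambda\Big)\min\Big\{\frac1M\max_{m\le M}d_m(W),\ \frac2{M(M+1)}\sum_{m=1}^Md_m(W)\Big\}.$$

b. *If $(u,a)$ is a pair with $\|a\|\le\varepsilon$, then for $n\ge1$,*

$$\frac1n\sum_{l<n}r(T^lW)^2\le\frac{2\|W-u\|^2}{\nu n}+\frac{4\varepsilon^2}{\nu^2}.$$

*Proof.* (a) Put $u=J_\Lambda W$, $a=(W-u)/\Lambda$ and $\rho=\|a\|$. For every $z$, inequality (9) for this single pair gives

$$\|Tz-u\|^2\le\|z-u\|^2-2\big[(\Lambda-\nu^{-1})\rho^2-\rho\|z-W\|\big].\tag{10}$$

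Expanding the square also gives

$$\|z-u\|^2\ge\|W-u\|^2-2\Lambda\rho\|z-W\|.\tag{11}$$

We may assume $\rho>0$. Sum (10) over $z=W,\dots,T^{m-1}W$, apply (11) to $T^mW$, and divide by $2\Lambda\rho$:

$$\Big(1-\frac1{\nu\Lambda}\Big)m\rho\le d_m(W)+\frac1\Lambda\sum_{l<m}d_l(W).$$

Now either take $m=M$ or sum over $m=1,\dots,M$. With $x=M/\Lambda\le1$ we have $1/(\nu\Lambda)\le x/2$ and $(1+x)/(1-x/2)\le1+3x$. Both bounds follow.

(b) Let $(u_l,a_l)$ be the sequence of Lemma 2.3 with $t=1$, started at $(u,a)$. Then $\|a_l\|\le\varepsilon$ and $u_{l+1}+a_{l+1}=u_l$. By (9) for the pair $(u_{l+1},a_{l+1})$,

$$\|T^{l+1}W-u_{l+1}\|^2\le\|T^lW-u_l\|^2+\tfrac2\nu\varepsilon^2-\tfrac\nu2r(T^lW)^2.$$

Sum over $l<n$. □

We come to the central estimate. Suppose that a pair with $\|a\|\le\varepsilon$ lies near the current point. Whatever the run lengths $m\le M$ are, a typical run then has displacement at most $m\varepsilon$ plus a small fraction of $M\varepsilon$. The coefficient of $m\varepsilon$ is exactly one, which lets us apply the estimate on arbitrarily many scales.

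**Lemma 3.6.** *Let $M,L,P$ be positive integers with $L\le\min\{M,P\}$, and let $(u,a)$ be a pair with $\|a\|\le\varepsilon$. Consider $2^{L-1}P$ consecutive runs, from points $W_0,W_1,\dots$ and of lengths $m_0,m_1,\ldots\le M$. Put $E_n=(d_{m_n}(W_n)-m_n\varepsilon)_+$. If $\|W_0-u\|\le2M\varepsilon\sqrt{P/L}$, then*

$$\frac1L\sum_{q=0}^{L-1}\frac1{2^qP}\sum_{n<2^qP}E_n^2\le\frac{K^2M^2\varepsilon^2}{L}.\tag{12}$$

*Proof.* **Step 1: A moving reference.** Let $(u_h,a_h)$ be the sequence of Lemma 2.3 with $t=M$, started at $(u,a)$. Put $\Delta_h=(\|a_h\|^2-\|a_{h+2}\|^2)^{1/2}$. Then

$$\|a_h\|\le\varepsilon,\qquad\sum_h\Delta_h^2\le2\varepsilon^2.\tag{13}$$

Let $(u(s),a(s))$, $s\ge0$, be the piecewise affine path with value $(u_h,a_h)$ at $s=hM$. On the interval $[hM,(h+2)M]$, Lemma 2.3 has three consequences.

- The velocity $-u'(s)$ takes only the values $a_{h+1}$ and $a_{h+2}$, whose distance is at most $\Delta_h$.
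- We have $\|a(s)-a_{h+1}\|\le\Delta_h$.
- When Lemma 3.4 is applied with $(p,g)=(u(s),a(s))$, the fourth term on the right of (9) is at most $M\Delta_h^2/4$.

Define clocks by $s_0=0$ and $s_{n+1}=s_n+\theta m_n$, and put $h(n)=\lfloor s_n/M\rfloor\le n$. The runs with $h(n)=h$ advance the clock by at most $2M$ in total, so

$$\sum_{n:\,h(n)=h}m_n\le2M/\theta.\tag{14}$$

**Step 2: One run.** Fix $n$ and abbreviate $s=s_n$, $m=m_n$, $\Delta=\Delta_{h(n)}$. Set

$$\xi_l=T^lW_n-u(s+l)\quad(0\le l\le m),\qquad\eta_n=\tfrac14M\Delta^2+\tfrac2\nu\varepsilon^2.$$

The interval $[s,s+m]$ lies in $[h(n)M,(h(n)+2)M]$. Therefore $\|u(s+l)-u(s+l+1)-a(s+l+1)\|\le2\Delta$ for $l<m$. Lemma 3.4 at time $s+l+1$ gives

$$\|\xi_{l+1}\|^2\le(\|\xi_l\|+2\Delta)^2+\eta_n.$$

By Lemma 2.4, both $\|\xi_0\|$ and $\|\xi_m\|$ are at most $\sqrt{\|\xi_0\|^2+m\eta_n}+2m\Delta$. The path $u$ has speed at most $\varepsilon$, so $\|\xi_0-\xi_m\|\ge E_n$. Identity (2) now yields

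$$\|(1-\theta)\xi_0+\theta\xi_m\|^2+\theta(1-\theta)E_n^2\le\Big(\sqrt{\|\xi_0\|^2+m\eta_n}+2m\Delta\Big)^2.\tag{15}$$

Moreover,

$$W_{n+1}-u(s_{n+1})=(1-\theta)\xi_0+\theta\xi_m+\chi,\qquad\chi=(1-\theta)u(s)+\theta u(s+m)-u(s+\theta m).$$

The vector $\chi$ equals $\theta(1-\theta)m$ times the difference of the means of $u'$ on $[s+\theta m,s+m]$ and on $[s,s+\theta m]$. Hence $\|\chi\|\le m\Delta/4$.

**Step 3: Summation.** Define

$$V_n=\Big(\|W_n-u(s_n)\|^2+\theta(1-\theta)\sum_{l<n}E_l^2\Big)^{1/2}.$$

Apply (5) to remove $\chi$, then (15), and then (5) again. This gives

$$V_{n+1}\le\sqrt{V_n^2+m_n\eta_n}+\tfrac94m_n\Delta_{h(n)}.$$

With $\Sigma_n=\sum_{h<n}\Delta_h$, (13) and (14) imply

$$\sum_{l<n}m_l\eta_l\le\frac{M^2\varepsilon^2}\theta+\frac{2nM\varepsilon^2}\nu,\qquad\sum_{l<n}m_l\Delta_{h(l)}\le\frac{2M}\theta\Sigma_n.$$

Lemma 2.4 and division by $\sqrt n$ therefore give

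$$\Big(\frac{\theta(1-\theta)}n\sum_{l<n}E_l^2\Big)^{1/2}\le\frac{\|W_0-u\|}{\sqrt n}+\frac{M\varepsilon}{\sqrt{\theta n}}+\varepsilon\sqrt{\frac{2M}\nu}+\frac{9M}{2\theta}\frac{\Sigma_n}{\sqrt n}.\tag{16}$$

**Step 4: Averaging over time scales.** Take the root mean square of (16) over $n=2^qP$, $0\le q<L$. By Lemma 2.5 and (13), the root mean square of $\Sigma_n/\sqrt n$ is at most $4\varepsilon/\sqrt L$. By Minkowski's inequality and the hypotheses, the right side contributes at most

$$\frac{M\varepsilon}{\sqrt L}\Big(2+\frac1{\sqrt\theta}+\sqrt{\frac2\nu}+\frac{18}\theta\Big)\le\frac{23M\varepsilon}{\theta\sqrt{\nu L}}.$$

This proves (12). □

**Remark 3.7.** The Cauchy–Schwarz inequality alone gives $\Sigma_n/\sqrt n\le\sqrt2\,\varepsilon$, which would cost a constant factor in every stage. Step 4 reduces the cost to $1+O(L^{-1/2})$, and these factors can have a finite product.

**Theorem 3.8** (Weak convergence). *Under Assumption 3.1, the sequence (6) converges weakly to a point of $S$ for every pattern.*

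*Proof.* Put $y_k=Y(w_k)$ and $e_k=\|w_k-y_k\|^2+\|Tw_k-y_k\|^2$. Let $x^*\in S$. By (8) and (2), the $n$th run satisfies

$$\|W_{n+1}-x^*\|^2\le\|W_n-x^*\|^2-\theta\nu\sum_{k\text{ in run }n}e_k-\theta(1-\theta)d_{m_n}(W_n)^2.$$

Suppose that there are infinitely many runs. Then $e_k\to0$, $d_{m_n}(W_n)\to0$, and $\|W_n-x^*\|$ converges. During run $n$, $\|w_k-x^*\|$ lies between $\|W_n-x^*\|-d_{m_n}(W_n)$ and $\|W_n-x^*\|$, so it converges too. If all steps are eventually direct, (8) gives $e_k\to0$ and the convergence of $\|w_k-x^*\|$ at once.

A weak cluster point $\hat x$ of $\{w_k\}$ is also one of $\{y_k\}$, so $\hat x\in C$. For $p\in C$, monotonicity and (8) give

$$2f(p,y_k)\le\|w_k-p\|^2-\|Tw_k-p\|^2\to0.$$

Weak lower semicontinuity yields $f(p,\hat x)\le0$. For $p=J_1\hat x$ we also have $f(p,\hat x)\ge\|\hat x-p\|^2$. Hence $\hat x=J_1\hat x\in S$, and Lemma 2.6 applies. □

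**Theorem 3.9** (Optimal rate of Algorithm 1). *Under Assumption 3.1 there is a constant $B$, depending only on $\varphi$ and $\nu$, such that Algorithm 1 satisfies*

$$\min_{0\le k<N}r(w_k)\le\frac{B\operatorname{dist}(w_0,S)}N\qquad\forall\,N\ge1.$$

*Proof.* Put

$$L_j=\lceil9K^2j^4\rceil,\qquad A=1+\sum_{j\ge1}L_j^3\,2^{L_j+9-b_{j+1}}.$$

The series converges because $b_j$ grows exponentially. Also,

$$(1+3/L_j)(1+K/\sqrt{L_j})\le\big(1+\tfrac1{3j^2}\big)^2\le1+j^{-2}.\tag{17}$$

Choose $i_0$ such that $2^i\ge\max\{A,2/\nu,L_i\}$ for all $i\ge i_0$. Consider a cycle of order $i\ge i_0$ that starts at distance $R$ from $S$.

**(Part A) Every stage ends with a quiet run.** This holds for stage 0. Suppose that stage $j-1$ ends with a quiet run from $W$. Put

$$\Lambda=L_jM_{j-1},\qquad\varepsilon=(1+3/L_j)v_{j-1},\qquad P=L_j^3(M_{j-1}/M_j)^2.$$

By Lemma 3.5(a), the pair $u=J_\Lambda W$, $a=(W-u)/\Lambda$ has $\|a\|\le\varepsilon$. Stage $j$ starts at a point $W_0$ with $\|W_0-W\|\le M_{j-1}v_{j-1}$. Hence

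$$\|W_0-u\|\le2\Lambda\varepsilon=2M_j\varepsilon\sqrt{P/L_j}.$$

We also have $L_j\le P$ and $L_j\le L_i\le M_j$. By (7),

$$2^{L_j-1}PM_j\le L_j^3\,2^{L_j+9-b_{j+1}}4^i.\tag{18}$$

In particular $2^{L_j-1}P\le A2^i\le4^i$, so the algorithm permits this many runs.

Suppose that none of the first $2^{L_j-1}P$ runs is quiet. By (17), each of them has

$$E_n>M_j(v_j-\varepsilon)\ge KM_j\varepsilon/\sqrt{L_j},$$

which contradicts Lemma 3.6. So stage $j$ ends with a quiet run, and (18) bounds its number of iterations. The whole cycle takes at most $A4^i$ iterations.

**(Part B) The residual after the cycle.** We have $v_0\le2R4^{-i}$ and $\prod_j(1+j^{-2})=\sinh(\pi)/\pi<4$. Thus $v_{j_i}\le8R4^{-i}$. Apply Lemma 3.5(a) to the last quiet run, with $\Lambda=M=2^i$. It gives a pair $(u,a)$ with

$$\|a\|\le\varepsilon:=32R4^{-i},\qquad\|W^+-u\|\le2^{i+1}\varepsilon,$$

where $W^+$ is the point at which the cycle ends. Lemma 3.5(b) yields

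$$\Big(4^{-i}\sum_{l<4^i}r(T^lW^+)^2\Big)^{1/2}\le\frac{\sqrt{12}\,\varepsilon}\nu\le\frac{111R}{\nu4^i}.\tag{19}$$

The points in (19) are iterates, since they belong to stage 0 of the next cycle.

**(Part C) Counting iterations.** A cycle of order $i<i_0$ takes at most $(1+i4^i)4^i$ iterations. Hence there is $A'$, depending only on $\varphi$ and $\nu$, such that for every $i\ge i_0$ the iterates in (19) have index below $A'4^i$.

If $N\ge A'4^{i_0}$, take the largest $i$ with $A'4^i\le N$. Then $4^{-i}<4A'/N$, and the claim follows from (19) and $R\le\operatorname{dist}(w_0,S)$. For smaller $N$, enlarge $B$ and use $r(w_0)\le\sqrt{2/\nu}\operatorname{dist}(w_0,S)$, which follows from (9). □

The same cycle gives R-linear convergence under an error bound.

**Corollary 3.10** (R-linear convergence). *Let Assumption 3.1 hold. Suppose that $\operatorname{dist}(w,S)\le\kappa\,r(w)$, with $\kappa\ge1$, on the closed ball with center $P_Sw_0$ and radius $\operatorname{dist}(w_0,S)$. Run Algorithm 1 with all cycles of the same order, namely the least $i\ge i_0$ with $4^i\ge222\kappa/\nu$. Then there are $x^*\in S$ and $B=B(\varphi,\nu)$ such that*

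$$\|w_k-x^*\|\le2(1-\theta/2)^{\lfloor k/(B\kappa)\rfloor}\operatorname{dist}(w_0,S).$$

*Proof.* Let $R_n$ be the distance to $S$ at the start of cycle $n$. By (19), stage 0 of cycle $n+1$ reaches distance at most $R_n/2$, and further applications of $T$ preserve this. Since $\operatorname{dist}(\cdot,S)$ is convex,

$$R_{n+2}\le(1-\theta)R_{n+1}+\theta R_n/2\le(1-\theta/2)R_n.$$

All iterates from cycle $n$ onward, and their weak limit $x^*$, lie in one closed ball of radius $R_n$. Two cycles take at most $2A4^i\le B\kappa$ iterations. □

The pattern need not react to the iterates. The next one can be drawn before the problem is known.

**ALGORITHM 2 | Alternation drawn in advance.**

For $i=1,2,\dots$, perform the following cycle of order $i$. All draws are uniform and use fresh randomness.

- *Stage 0.* Make one run of length $M_0$.
- *Stage $j=1,\dots,j_i$.* Put $P_j=b_j^3(M_{j-1}/M_j)^2$. Draw $q\in\{0,\dots,b_j-1\}$ and then $n^*\in\{0,\dots,2^qP_j-1\}$. Make $n^*$ runs, with lengths drawn independently from $\{1,\dots,M_j\}$.

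**Theorem 3.11** (Optimal rate of Algorithm 2). *Under Assumption 3.1 there is a constant $B$, depending only on $\varphi$ and $\nu$, such that Algorithm 2 satisfies*

$$\Big(\mathbb E\min_{0\le k<N}r(w_k)^2\Big)^{1/2}\le\frac{B\operatorname{dist}(w_0,S)}N\qquad\forall\,N\ge1.$$

*Proof.* **Step 1: Length of a cycle.** Stage $j\ge1$ takes at most $2^{b_j-1}P_jM_j$ iterations. By (7) and $b_j\le2b_{j-1}$, a cycle takes at most

$$4^i\Big(1+2^8+\sum_{j\ge2}b_j^32^{-1-b_{j-1}}\Big)\le4^i\Big(257+4\sum_{n\ge1}n^32^{-n}\Big)=361\cdot4^i$$

iterations, for every outcome of the draws.

**Step 2: One stage.** Let $2^i\ge2/\nu$ and $1\le j\le j_i$. Then $b_j\le i\le M_j$ by the definition of $j_i$. Condition on the starting point $W_0$ of stage $j$, and put

$$M=M_j,\qquad\Lambda_j=b_jM_{j-1},\qquad\varepsilon=\rho_{\Lambda_j}(W_0),\qquad e(W)=\Big(\frac1M\sum_{m=1}^M(d_m(W)-m\varepsilon)_+^2\Big)^{1/2}.$$

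Generate $2^{b_j-1}P_j$ runs with independent uniform lengths, independently of $n^*$. The stage ends at $W_{n^*}$. Since $m_n$ is independent of $W_n$, we have $\mathbb E E_n^2=\mathbb E\,e(W_n)^2$ for each $n$.

Lemma 3.6 applies to every outcome, with $u=J_{\Lambda_j}W_0$, $L=b_j$ and $P=P_j$. The weights in (12) are exactly the law of $n^*$, so

$$\mathbb E\,e(W_{n^*})^2\le K^2M^2\varepsilon^2/b_j.$$

The second bound of Lemma 3.5(a) gives $\rho_\Lambda(W)\le(1+3M/\Lambda)(\varepsilon+2e(W)/M)$ for all $W$ and $\Lambda\ge M$. Therefore

$$\big(\mathbb E\,\rho_\Lambda(W_{n^*})^2\big)^{1/2}\le\Big(1+\frac{3M_j}\Lambda\Big)\Big(1+\frac{2K}{\sqrt{b_j}}\Big)\rho_{\Lambda_j}(W_0).\tag{20}$$

**Step 3: All stages.** Use (20) with $\Lambda=\Lambda_{j+1}$ for $j<j_i$, and with $\Lambda=2^i$ for $j=j_i$. The product

$$\Gamma=\prod_{j\ge1}(1+3/b_j)(1+2K/\sqrt{b_j})$$

is finite. Since $\Lambda_1=4^i$, (3) shows that the end point $W^+$ of the cycle satisfies

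$$\big(\mathbb E\,\rho_{2^i}(W^+)^2\big)^{1/2}\le4\Gamma\,4^{-i}\operatorname{dist}(w_0,S).$$

By Lemma 3.5(b), the mean of $r(w_k)^2$ over the next $4^i$ iterations is at most $6\rho_{2^i}(W^+)^2/\nu^2$. Step 1 and the counting in Part C of Theorem 3.9 finish the proof. □

**Remark 3.12** (Other basic steps). Let $T:\mathcal H\to\mathcal H$ be firmly nonexpansive with fixed point set $S\ne\emptyset$. Then $\mathcal A=T^{-1}-I$ is maximally monotone [29]. Take the elements of its graph as pairs, and put $J_t=(I+t\mathcal A)^{-1}$, $Y=T$ and $\nu=1$. Formula (3) and Lemma 2.3 remain valid.

With $y=Tw$, the affine function $p\mapsto\langle w-y,p-y\rangle$ satisfies (4) and (8) in place of $f(y,p)$, so Lemma 3.4 holds too. The rate proofs use nothing else. Thus Lemmas 3.5 and 3.6, Theorems 3.9 and 3.11, and Corollary 3.10 hold with $r(w)=\|w-Tw\|$. This covers proximal point and Douglas–Rachford steps.

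For such steps, randomness can also be removed, at a logarithmic cost.

**Theorem 3.13** (A deterministic pattern). *For each $N\ge2$ there is a pattern, depending only on $N$, such that for every firmly nonexpansive $T$ with fixed point set $S\neq\emptyset$, scheme (6) satisfies*

$$\|w_N-Tw_N\|\le B\,\frac{(\log_2N)^{15}}N\operatorname{dist}(w_0,S),\qquad B=B(\varphi).$$

*Proof.* All implied constants depend only on $\varphi$. Let $g\ge2$ be the largest integer with $2^{g+1}g^{27}\le N$. If there is none, $N$ is bounded and direct steps suffice.

A *sweep of size $M=2^h$* consists of runs of lengths $1,2,4,\dots,M$. Perform $g^{27}$ sweeps of each of the sizes $2^{g-1},2^{g-2},\dots,1$, in this order. At least $g^{24}$ iterations remain, and we make them direct.

Fix a size $M$ and put $\Lambda=g^{12}M$. Let $W$ and $X$ be the points before and after the sweeps of this size. We claim that

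$$\rho_{\Lambda/2}(X)\le(1+O(1/g))\,\rho_\Lambda(W).\tag{21}$$

Put $\varepsilon=\rho_\Lambda(W)$, $u=J_\Lambda W$ and $\mu=\theta(2M-1)$. Let $Q$ be the map of one sweep.

**Step 1: Displacement of a sweep.** The map $Q$ is a composition of at most $g$ maps $G_m=(1-\theta)I+\theta T^m$. Identity (2) and the Cauchy–Schwarz inequality give

$$\|Qx-Qy\|^2\le\|x-y\|^2-\frac{1-\theta}{\theta g}\|(x-Qx)-(y-Qy)\|^2.$$

Sum this along the orbits of $W$ and $u$. For some $n\le g^{27}/2$, their $n$th displacements differ by $O(g^{-13}\Lambda\varepsilon)=O(M\varepsilon/g)$.

Since $u=T(u+a)$ with $a=(W-u)/\Lambda$, we have $\|u-Tu\|\le\varepsilon$, and hence $\|u-Qu\|\le\mu\varepsilon$. Displacements along an orbit of $Q$ do not increase in norm. Thus

$$\|Q^nW-Q^{n+1}W\|\le(1+O(1/g))\mu\varepsilon\qquad(n\ge g^{27}/2).\tag{22}$$

**Step 2: Extent of a sweep.** Apply Lemma 3.6 with $L=1$ and with $P\in[g^{27},g^{28}]$ the number of runs between $W$ and $X$. It gives $\sum_nd_{m_n}(W_n)^2=O(g^{28}M^2\varepsilon^2)$. In one of the last $g^9$ sweeps, the sum of the $d_{m_n}(W_n)$ is therefore $O(g^{10}M\varepsilon)$. Together with (22), this places the starting points of its runs within $O(g^{10}M\varepsilon)$ of $X$.

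Each $d_m$ is $2$-Lipschitz, so $d_m(X)=O(g^{10}M\varepsilon)$ for $m=1,2,4,\dots,M$. Consider one further, hypothetical sweep of size $M$ from $X$. Each of its iterates is the image of $X$ under at most $2g$ of the nonexpansive maps $G_m$ and $T^m$ with these values of $m$. It therefore lies within $D=O(g^{11}M\varepsilon)$ of $X$.

**Step 3: The new resolvent.** Put $\Lambda'=\Lambda/2$ and $\rho=\rho_{\Lambda'}(X)$. By (10) and convexity, a run of length $m$ in the hypothetical sweep changes the squared distance to $J_{\Lambda'}X$ by at most $-2\theta m[(\Lambda'-1)\rho^2-\rho D]$. Summing over the runs and using (11), we obtain

$$(1-1/\Lambda')\rho\le\|X-QX\|/\mu+D/\Lambda'.$$

With (22), this proves (21).

Finally, apply (21) to the $g$ sizes in turn. By (3), the point reached after all sweeps has $\rho_{g^{12}/2}=O(g^{-12}2^{-g}\operatorname{dist}(w_0,S))$. The residual does not increase during direct steps, so Lemma 3.5(b) with $n=g^{24}$ gives the same order for $r(w_N)$. Since $N=O(2^gg^{27})$ and $g\le\log_2N$, the theorem follows. □

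## 4 | Worst-Case Examples and Performance Evaluation

We compare patterns on a family of problems for which the iterates can be computed exactly.

**Example 4.1.** Let $\mathcal H=C=\mathbb C$, regarded as $\mathbb R^2$, and let

$$\mathcal F(x,y)=\lambda^{-1}\langle\mathrm i\sigma x,\,y-x\rangle,\qquad0<\sigma\le\tfrac12.$$

Assumption 3.1 holds with $c_1=c_2=1/(4\lambda)$, so $\nu=1/2$. We have $S=\{0\}$, $r(w)=\sigma|w|$ and $Tw=tw$, where

$$t=1-\sigma^2-\mathrm i\sigma,\qquad1-\sigma^2\le|t|^2\le1,\qquad|1-t|^2\le2\sigma^2.$$

**(a) Bounded gaps.** By (2), a run of length $m\le M$ multiplies $|w|^2$ by

$$1-\theta+\theta|t|^{2m}-\theta(1-\theta)|1-t^m|^2\ge1-2mM\sigma^2.$$

If all completed runs have length at most $M$, it follows that $|w_k|^2\ge(1-2kM\sigma^2)|w_0|^2$. The choice $\sigma=1/(2\sqrt{MN})$ gives

$$\min_{k<N}r(w_k)\ge\frac{|w_0|}{\sqrt{8MN}}.\tag{23}$$

This problem does not depend on the pattern, so (23) covers adaptive and random patterns. Taking $M=N$ shows that the order in Theorems 3.9 and 3.11 is optimal. Taking $M=1$ shows that runs of length one need at least $\kappa^2/4$ iterations to halve $|w|^2$, where $\kappa=1/\sigma$ is the error bound constant. Corollary 3.10 needs $O(\kappa)$.

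**(b) Equal gaps.** Let all runs have the same length $m$, which may depend on $N$. If $m<38\sqrt N$, then (23) is at least $|w_0|N^{-3/4}/18$.

Otherwise write $t=|t|e^{-\mathrm i\psi}$, where $\sigma\le\psi\le4\sigma/3$. As $\sigma$ ranges over $[1/(4\sqrt N),1/(2\sqrt N)]$, the angle $\psi$ covers an interval of length $1/(6\sqrt N)\ge2\pi/m$. For some $\sigma$ in this range we thus have $t^m=|t|^m$. Then $|w_k|\ge|t|^k|w_0|$, and $r(w_k)\ge|w_0|/(5\sqrt N)$ for all $k<N$. In both cases, equal gaps cannot beat the order $N^{-3/4}$.

**(c) Overwriting the stored point.** Both algorithms of [18] reduce to $w_{k+1}=w_k+\theta_k(z_k-w_k)$ with $0<\theta_k<1$. Here $z_k$ is the extragradient point for the step sizes $\kappa_1\lambda_k$ and $\kappa_2\lambda_k$, and $\lambda_k$ stays between two positive constants. The same reduction holds for any other pattern that overwrites the stored point.

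On our example, each iteration then multiplies $w_k$ by a number with real part $1-O(\sigma^2)$, and the residual is at least a constant times $\sigma|w_k|$. Taking $\sigma$ to be a small multiple of $N^{-1/2}$ gives a lower bound of order $N^{-1/2}$.

**Observations.** Keeping the stored point, allowing long gaps and varying the gaps are each necessary for the order $N^{-1}$ within these schemes. Theorems 3.9 and 3.11 attain that order with no other change to the method. We leave open whether a deterministic pattern fixed in advance can attain it for the subgradient extragradient step, and whether the constants can be made moderate.
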